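# How Smooth Can a Generator of Memoryless Sequences Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence is memoryless, in the sense of Nobel, if continuous Markov predictors do no better on it than a constant under the squared loss. Call it memoryless of degree $p$ if this remains true after any polynomial of degree at most $p$ is applied to its terms. We ask how smooth a nonconstant function $\varphi$ can be when $\varphi(z),\varphi(Tz),\ldots$ has this property. Here $T$ is a $\Lambda$-Lipschitz map of a compact connected $d$-manifold, and $z$ is generic for an ergodic measure that dominates a positive multiple of volume.

On the circle, for $p\ge2$, the Hölder exponent of $\varphi$ is at most
$$1-\frac{\log(\lfloor p/2\rfloor+1)}{\log\Lambda}.$$
For each such $p$ we construct circle maps for which every smaller exponent occurs. In any dimension, if $|\varphi|\le1$ and the output is centered and satisfies the hypotheses of Nobel's central limit theorem with variance $\sigma^2$, then the exponent is at most $1-\sigma^2/(7d\log\Lambda)$. The constant $1/7$ cannot be raised above $\log 2$. For $p=1$, every exponent below one occurs for every ergodic toral endomorphism, but for $z\mapsto bz$ and for hyperbolic automorphisms no single memoryless $\varphi$ has all of these exponents.

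**Key words and phrases.** Individual sequence, memoryless, martingale difference, Hölder continuity, Peano curve.

## 1 Introduction

A pseudo-random generator updates a hidden state by a fixed rule and reports a function of that state. Its output is deterministic, but a forecaster who sees only the output may still be unable to predict it. Nobel [12] showed that a weak form of unpredictability, which he called the memoryless property, has statistical consequences. A bounded memoryless sequence obeys a law of large numbers and a sliding-block Hoeffding inequality. If it is centered and its squares are memoryless too, it obeys a sliding-block central limit theorem.

The non-random examples in [12] are binary. The main one, Champernowne's sequence, is obtained by reading an orbit of the doubling map through a discontinuous function. One would like to improve on such examples, and to apply the theorems of [12] to well behaved functions of a chaotic orbit. The obvious candidates fail. For instance, $\cos(2\pi 2^iz)$ is uncorrelated, and is even a martingale difference in reversed time, yet each term is a polynomial in the preceding one.

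This paper determines how far the improvement can go. Continuous examples exist, but unpredictability has a cost in Hölder exponent, and in several cases we compute that cost exactly.

### 1.1 Memoryless Sequences and Generators

Let $\mathbf x=x_1,x_2,\ldots$ be bounded. For bounded continuous $g:\mathbb R^k\to\mathbb R$, $k\ge0$, put
$$L_N(g)=\frac1N\sum_{t=k+1}^N\big(g(x_{t-k},\ldots,x_{t-1})-x_t\big)^2 .$$
Following [12], $\mathbf x$ is *memoryless* if some constant $c$ satisfies $\liminf_N[L_N(g)-L_N(c)]\ge0$ for all such $g$. We call $\mathbf x$ *memoryless of degree $p$* if $Q(x_1),Q(x_2),\ldots$ is memoryless for every polynomial $Q$ of degree at most $p$. Degree one is the original notion. Degree two implies the hypotheses of the central limit theorem [12, Theorem 2].

**Definition:** A *generator* consists of

- a compact connected Riemannian manifold $M$ without boundary, of dimension $d\ge1$;
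- a map $T:M\to M$ with Lipschitz constant $\Lambda>1$;
- an ergodic $T$-invariant probability measure $\mu$ that is at least a positive multiple of the volume measure.

A *readout* is a nonconstant continuous function $\varphi:M\to\mathbb R$. The *output* from a seed $z$ is $\varphi(z),\varphi(Tz),\ldots$.

A seed is *generic* if the empirical measures of its orbit converge weakly to $\mu$. Almost every seed is generic. For $Tz=bz \bmod 1$ with Lebesgue measure, where $b\ge2$ is an integer, the generic seeds are the numbers normal to base $b$, such as the base $b$ version of Champernowne's number [2].

Write $X_t=\varphi\circ T^t$, regarded as a stationary process on $(M,\mu)$.

**Lemma 1** *The output from a generic seed is memoryless of degree $p$ if and only if*
$$E(X_t^r\mid X_0,\ldots,X_{t-1})=EX_0^r\qquad(t\ge1,\ 1\le r\le p).\tag{1}$$

**Proof:** For a generic seed, $L_N(g)\to E(X_k-g(X_0,\ldots,X_{k-1}))^2$. Bounded continuous functions are dense in $L^2$, which gives the case $p=1$. Applying that case to $Q\circ\varphi$ shows that (1) is sufficient for every $p$. For necessity, use $Q(y)=y$ and $Q(y)=y+\epsilon y^r$. For small $\epsilon$ the latter is injective on $\varphi(M)$, so it leaves the conditioning unchanged. ∎

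We may therefore speak of memoryless readouts. Let
$$\omega(t)=\sup\{|\varphi(z)-\varphi(z')|:\operatorname{dist}(z,z')\le t\}.$$
This function is nondecreasing and subadditive. Since $\varphi$ is nonconstant, $\omega(t)/t$ is bounded away from zero for small $t$. For $0<\alpha\le1$, the readout is $\alpha$-Hölder if $\omega(t)=O(t^\alpha)$. Below, $c$ and $C$ denote positive constants that may change from line to line, and logarithms are natural.

### 1.2 Overview of Related Work

Frongillo and Nobel [3] extend the theory of memoryless sequences to other losses. Kac [8] proved a central limit theorem for regular functions of the doubling map, and Gordin's method [4] derives such theorems from martingale approximation. These results do not make the observed sequence a martingale difference with respect to its own past. Kohda and Tsuneda [10] obtain independent binary outputs from chaotic maps, using discontinuous readouts.

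The closest negative results belong to delay embedding theory. By Takens' theorem [14], generic smooth readouts of generic diffeomorphisms are predictable from finitely many past values. Barański, Gutman and Śpiewak [1] prove almost sure predictability for prevalent Lipschitz readouts of any Lipschitz map of a compact Euclidean set, and also treat Hölder readouts. Memoryless readouts lie in the exceptional sets of such theorems. Our bounds apply to every readout.

In the other direction, Hochman [6] shows that partitions defined by continuous functions are dense among countable partitions of finite entropy. Systems of positive entropy therefore have continuous readouts that are not perfectly predictable. Condition (1) is much stronger, since it requires the past to be of no use at all in predicting the first $p$ moments.

Several of our tools are classical. The functions in Section 3.1 are modeled on the coordinates of the Peano and Hilbert curves, whose independence properties are discussed in [5]. The number $\lfloor p/2\rfloor+1$ comes from Gaussian quadrature [9]. The proofs in higher dimension use dimension theory [7] and standard exponential martingales.

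### 1.3 Outline

Section 2 states the results. Section 3 constructs the examples, and Section 4 proves the bounds.

## 2 Overview of Principal Results

Throughout,
$$n=\lfloor p/2\rfloor+1,\qquad\text{so that}\qquad 2n-2\le p\le 2n-1 .$$

### 2.1 The Sharp Exponent on the Circle

**Theorem 1** *Let $d=1$ and $p\ge2$. If a readout is memoryless of degree $p$, then for all small $t$,*
$$\omega(t)\ \ge\ c\,t^{\,1-\log n/\log\Lambda}.$$
*In particular, no such readout exists when $\Lambda\le n$.*

Thus the doubling map has no readout that is memoryless of degree two, however poor a modulus of continuity we allow. The exponent in Theorem 1 is sharp for every $p$.

**Theorem 2** *Let $p\ge2$, $d\ge1$ and $b=nq$, where $q\ge n+2$ is an integer. There is a generator on a flat $d$-torus, with $\Lambda=b^{1/d}$, that has an $\alpha$-Hölder readout memoryless of degree $p$ for every*
$$\alpha<1-\frac{\log n}{d\log\Lambda}.$$
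*Given $v_1<\cdots<v_n$ and $\epsilon>0$, the readout may be chosen to take values in $[v_1-\epsilon,v_n+\epsilon]$ and to have the same first $p$ moments as the uniform law on $\{v_1,\ldots,v_n\}$. If $d=1$ and $n$ is odd, the generator is $z\mapsto bz \bmod 1$ with Lebesgue measure.*

For example, take $Tz=15z \bmod 1$. The supremum of the Hölder exponents of readouts that are memoryless of degree four, or of degree five, is exactly $\log5/\log15$. Once centered, the outputs of these readouts satisfy the hypotheses of Nobel's central limit theorem for every seed normal to base 15.

### 2.2 Higher Dimensions and the Central Limit Theorem

Consider all probability laws on $\varphi(M)$ that share their first $p$ moments with $X_0$. Let $\theta$ be the supremum of the masses of their atoms. When $p\ge2$ these laws have a common positive variance and bounded support, so $\theta<1$.

**Theorem 3** *Let $\varphi$ be an $\alpha$-Hölder readout of any generator.*

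*(a) If $\varphi$ is memoryless of degree $p\ge2$, then*
$$1-\alpha\ \ge\ \frac{\log(1/\theta)}{d\log\Lambda}.$$

*(b) If $|\varphi|\le1$, $EX_0=0$, $EX_0^2=\sigma^2$, and both $\varphi$ and $\varphi^2$ are memoryless, then*
$$1-\alpha\ \ge\ \frac{\sigma^2}{7\,d\log\Lambda}.$$

Part (b) uses exactly the unpredictability hypothesis of [12, Theorem 2], in which the squares need only be unpredictable from earlier squares.

**Remark:** In no dimension can the right side of (a) be multiplied by a constant greater than one. To see this, let $\epsilon\to0$ in Theorem 2. The polynomial $(y-v_1)(v_n-y)\prod_{1<i<n}(y-v_i)^2$ has degree at most $p$, and on $[v_1,v_n]$ it is positive except at the $v_i$. Hence the uniform law on the $v_i$ is the only law on $[v_1,v_n]$ with the prescribed moments. Weak compactness gives $\theta\to1/n$.

Similarly, take $n=2$, $v_1=-1$, $v_2=1$, and divide the readout by $1+\epsilon$. This shows that $1/7$ in (b) cannot be replaced by any number greater than $\log2$.

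### 2.3 Degree One

Say that a generator has *exponential large deviations* if, for each continuous $f$ and each $\epsilon>0$,
$$\mu\Big\{\Big|\frac1N\sum_{j<N}f\circ T^j-\int f\,d\mu\Big|>\epsilon\Big\}$$
tends to zero exponentially in $N$. With Lebesgue measure, this holds for $z\mapsto bz$ (approximate $f$ by a function of finitely many digits) and for hyperbolic toral automorphisms [13, 15].

**Theorem 4** *If a generator has exponential large deviations and $\varphi$ is a memoryless readout, then there is an $\alpha<1$ such that $\omega(t)\ge c\,t^\alpha$ for all small $t$.*

**Theorem 5** *Every ergodic endomorphism of $\mathbb R^d/\mathbb Z^d$, with Lebesgue measure, has an $\alpha$-Hölder memoryless readout for each $\alpha<1$.*

Together these identify all admissible moduli of continuity.

**Corollary 1** *Let $T$ be $z\mapsto bz$ or a hyperbolic toral automorphism, with Lebesgue measure, and let $w$ be a positive function. There is a memoryless readout with $\omega(t)=O(w(t))$ as $t\to0$ if and only if $t^\alpha=O(w(t))$ for some $\alpha<1$.*

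**Remark:** Three questions are left open. We do not know whether the endpoint exponent in Theorem 1 is attained, whether it is the supremum for $z\mapsto bz$ when $n$ is even, or whether $\log(1/\theta)$ in Theorem 3 can be replaced by $\log n$ when $d\ge2$.

## 3 Examples of Memoryless Readouts

### 3.1 Readouts Built from Peano Curves

Here we prove Theorem 2. We split the randomness of the seed into a continuous coordinate and an independent stream of labels with $n$ values. The readout usually reports the current label. It must also pass continuously between labels, and we arrange for all earlier outputs to be constant while it does so.

**Step 1: the map.** Regard the circle as a polygon with edges of equal length.

- For odd $n$ it has two vertices, $\mathsf A=0$ and $\mathsf C=1/2$, and two edges.
- For even $n$ it has three vertices $\mathsf A,\mathsf B,\mathsf C$ and three edges.

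Give $\mathsf C$ height $1$ and the other vertices height $0$. Put $V_i=\mathsf A$ for even $i$ and $V_i=\mathsf C$ for odd $i$.

Divide each edge into $b$ equal *cells*. The map $T$ will send each cell affinely onto an edge, and each cell will have a *level* in $\{0,\ldots,q-1\}$. An *ascending run* of level $i$ is a group of consecutive cells of level $i$ that $T$ maps to a walk from $V_i$ to $V_{i+1}$. A *descending run* is mapped to a walk from $V_{i+1}$ to $V_i$.

Each of the two edges at $\mathsf C$, traversed toward $\mathsf C$, consists of ascending runs of levels $0,\ldots,q-1$, with $n$ cells in each run. For odd $n$, the map $Tz=bz$ has this form.

For even $n$ we must also specify the edge $\mathsf{AB}$. It consists of ascending runs of levels $0,\ldots,q-1$ with $n-1$ cells each, followed by descending runs of levels $q-1,\ldots,0$ with one cell each. Runs of odd length use the walk $\mathsf{ACAC}\cdots\mathsf C$ or its reverse. Runs of even length use $\mathsf{ABCBC}\cdots\mathsf C$ or its reverse. This defines a continuous map with slopes $\pm b$, with $T\mathsf A=T\mathsf B=\mathsf A$ and $T\mathsf C=V_q$.

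For odd $n$ let $\mu$ be Lebesgue measure. For even $n$, the edges visited by the orbit of a uniform point form a Markov chain. Both $\mathsf{AC}$ and $\mathsf{BC}$ lead to $\mathsf{AB}$ and $\mathsf{BC}$, while $\mathsf{AB}$ leads to $\mathsf{AC}$. The chain is irreducible and aperiodic. Let $\mu$ be the mixture of the uniform laws on the edges with its stationary weights. In both cases $\mu$ is mixing and has density bounded below.

Every edge has exactly $n$ cells of each level. Give those cells the *labels* $1,\ldots,n$. Let $i_t$ and $s_t$ be the level and label of $T^tz$. Given its edge and the cells visited earlier, $T^tz$ is uniform on that edge. Hence the pairs $(i_t,s_t)$ are independent and uniformly distributed.

**Step 2: the continuous coordinate.** For $y\in[0,1]$ let
$$S_i(y)=\frac{i+y}{q}\quad(i\text{ even}),\qquad S_i(y)=\frac{i+1-y}{q}\quad(i\text{ odd}).$$
These are the inverse branches of $y\mapsto\operatorname{dist}(qy,2\mathbb Z)$. Consider the equation
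$$u(z)=S_i(u(Tz))\qquad\text{on each cell of level }i.\tag{2}$$
The map $S_i$ sends the heights of $V_i$ and $V_{i+1}$ to $i/q$ and $(i+1)/q$. So the right side of (2) preserves the class of continuous functions $u:M\to[0,1]$ that equal the height at each vertex. It is a contraction in the supremum norm, and we let $u$ be its fixed point.

When the edges are cut into $b^r$ equal parts, $u$ oscillates by at most $q^{-r}$ on each part. Thus $u$ is Hölder with exponent
$$\alpha_*=\frac{\log q}{\log b}=1-\frac{\log n}{\log b}.$$
By (2), $U=u(z)=\lim_r S_{i_0}\circ\cdots\circ S_{i_r}(0)$. It is therefore uniform on $[0,1]$ and independent of all the labels. Writing $\|y\|=\operatorname{dist}(y,\mathbb Z)$, we also have
$$\|u(T^tz)\|=\|q^tU\|.\tag{3}$$

**Step 3: a staircase.** Let $k\ge2$ and $\delta=q^{-k}$. Let $W\in[0,1]$ have independent base $q$ digits. They are uniform on $\{1,\ldots,q-2\}$ in positions congruent to $1$ modulo $k$, and uniform on $\{0,\ldots,q-1\}$ elsewhere. Let $F$ be the distribution function of $W$.

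A $q$-adic interval of length $q^{-r}$ has probability at most $q^{-r+r/k+1}$, so $F$ is $(1-1/k)$-Hölder. As $k\to\infty$, $F$ converges uniformly to the distribution function of the uniform law on $[1/q,1-1/q]$.

Define $R(y)=F(\min\{1,\|y\|/\delta\})$ for $y\in\mathbb R$. We claim that
$$R\text{ is constant on }\{y:|q^jy-l|\le\delta\}\qquad(j\ge1,\ l\in\mathbb Z).\tag{4}$$
Indeed, one of the digits of $\delta W$ in positions $j+1,\ldots,j+k$ lies in $\{1,\ldots,q-2\}$. Hence $\|q^j\delta W\|>\delta$ almost surely. The variation of $R$ on an interval is the expected number of points of $\pm\delta W+\mathbb Z$ in that interval, and (4) follows.

**Step 4: matching moments.** Let $I=[v_1-\epsilon,v_n+\epsilon]$, $m(y)=(y,\ldots,y^p)$ and $\bar m=n^{-1}\sum_s m(v_s)$.

**Lemma 2** *For all large $k$ there are Lipschitz functions $\gamma_1,\ldots,\gamma_n:[0,1]\to I$ with $\gamma_s(0)=v_1$, $\gamma_s(1)=v_s$, and*
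$$\frac1n\sum_{s=1}^n\int_0^1m\big(\gamma_s(F(w))\big)\,dw=\bar m.\tag{5}$$

**Proof:** Put $\xi^*=((q-1)\bar m-m(v_1))/(q-2)$. Since $q\ge n+2$, this is a convex combination of $m(v_1),\ldots,m(v_n)$ with all weights positive. It lies in the interior of the convex hull of $m(I)$. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most $p$ that is nonnegative on $I$ and vanishes at every $v_s$. These are $n$ double zeros, which is impossible because $p<2n$.

Take a simplex inside the convex hull with $\xi^*$ in its interior, and write each vertex as a finite convex combination of points of $m(I)$. For $\xi$ in a small closed ball $\mathcal B$ about $\xi^*$, barycentric coordinates then give a step function $g_\xi:[0,1]\to I$ with $\int m(g_\xi)=\xi$. Its successive values are fixed, and the lengths of its steps are affine in $\xi$.

For small $e>0$ and $e\le w\le1-e$, let $\gamma_{s,\xi}(w)$ be the average of $g_\xi$ over $[w-e,w+e]$. Extend it linearly to the values $v_1$ at $0$ and $v_s$ at $1$. These functions are jointly continuous in $(\xi,w)$ and, for fixed $e$, uniformly Lipschitz in $w$. They agree with $g_\xi$ outside a set of measure $O(e)$, uniformly in $\xi$.

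Define a continuous map $\Phi:\mathcal B\to\mathbb R^p$ by writing the left side of (5), with $\gamma_s=\gamma_{s,\xi}$, as
$$\frac{m(v_1)+\bar m}{q}+\Big(1-\frac2q\Big)\Phi(\xi).$$
As $k\to\infty$, the image of Lebesgue measure under $F$ converges weakly to the law that has mass $1/q$ at each of $0$ and $1$ and is otherwise uniform. Choosing first $e$ small and then $k$ large, we can make $\sup_{\mathcal B}|\Phi(\xi)-\xi|$ less than the radius of $\mathcal B$. Brouwer's theorem, applied to $\xi\mapsto\xi^*+\xi-\Phi(\xi)$, gives a point with $\Phi(\xi)=\xi^*$. This is (5). ∎

**Step 5: the readout.** On each cell with label $s$, set
$$\varphi(z)=\gamma_s\big(R(u(Tz))\big).$$
At the endpoints of a cell, $u(Tz)\in\{0,1\}$ and so $\varphi=v_1$. Hence $\varphi$ is continuous on the circle and is $(1-1/k)\alpha_*$-Hölder. It is nonconstant because it takes every value $v_s$. By (3),
$$X_t=\gamma_{s_t}\big(R(q^{t+1}U)\big).$$

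Fix $t$. Let $Z$ be the integer nearest to $q^{t+1}U$ if $\|q^{t+1}U\|\le\delta$, and let $Z=\infty$ otherwise. Let $\mathcal G$ be the sigma field generated by $s_0,\ldots,s_{t-1}$, by $Z$, and by $U\mathbf 1\{Z=\infty\}$. By (4), the variables $X_0,\ldots,X_{t-1}$ are $\mathcal G$-measurable. Given $\mathcal G$, the label $s_t$ is uniform and independent of $U$. There are two cases.

- If $Z=\infty$, then $X_t=v_{s_t}$, so $E(m(X_t)\mid\mathcal G)=\bar m$.
- If $Z<\infty$, then $\|q^{t+1}U\|/\delta$ is conditionally uniform on $[0,1]$, so $E(m(X_t)\mid\mathcal G)=\bar m$ by (5).

Thus (1) holds. Since $k$ can be arbitrarily large, Theorem 2 is proved for $d=1$.

**Step 6: higher dimensions.** On the product of $d$ circles define
$$\widetilde T(z_1,\ldots,z_d)=(z_2,\ldots,z_d,Tz_1),$$
and multiply lengths in the $i$th factor by $b^{-i/d}$. Then $\widetilde T$ has Lipschitz constant $b^{1/d}$. It preserves $\mu^{\otimes d}$, and it is ergodic because its $d$th power is a product of mixing maps. The readout $\varphi(z_1)$ interleaves $d$ independent copies of the process above, so it satisfies (1). This completes the proof of Theorem 2. ∎

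### 3.2 Toral Endomorphisms

We now prove Theorem 5. The readout will consist of a bump and a translate of that bump with the opposite sign. We flatten the bump at every scale, so that moving an orbit from one copy to the other changes no earlier output.

**Geometry.** Let $A$ be the matrix of $T$. It is nonsingular and has no root of unity as an eigenvalue, so by Kronecker's theorem [11] its spectral radius $\lambda$ exceeds one. Choose an invariant subspace $V$ of dimension one or two, and a Euclidean norm on $\mathbb R^d$, such that $|Av|=\lambda|v|$ for $v\in V$. Let $B$ be the inverse of $A$ on $V$.

Choose an integer $\ell\ge1$ so large that $\tau=\sum_{i>2\ell}\lambda^{-i/2}$ satisfies
$$\lambda^{-1/2}+11\tau\lambda^{1/2}\le1.\tag{6}$$
Fix a nonperiodic point $z_0$ and let
$$D(r)=\{z_0+v+s:\ v\in V,\ s\in V^\perp,\ |v|,|s|\le r\}.$$
Choose $\rho>0$ so that $D(2\rho)$ is embedded in the torus and
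$$T^jD(2\rho)\cap D(2\rho)=\emptyset\qquad(1\le j\le\ell).\tag{7}$$
Let $\eta>0$ satisfy $\eta\sum_{i\ge0}\lambda^{-i/2}\le\rho/2$, and put $\beta=\rho/(\rho-\eta)$. Fix $a\in V$ with $|a|=7\tau\eta$.

**Collapsing maps.** Let $g:V^\perp\to[0,1]$ be Lipschitz, equal to $1$ for $|s|\le\rho/2$ and to $0$ for $|s|\ge\rho$. For $0<e\le\eta$ define
$$\chi_e(z_0+v+s)=g(s)\min\Big\{1,\frac{e(\rho-|v|)}{(\rho-e)|v|}\Big\}\,v$$
on $D(\rho)$, and $\chi_e=0$ elsewhere. This function is Lipschitz, has norm at most $e$, and equals $v$ on $D(e)$.

For each point $w$ of the torus, the map $v\mapsto v-\chi_e(w+v)$ is $\beta$-Lipschitz on $V$. Indeed, locally it is a convex combination of the identity and a radial map whose profile has slopes $0$, $\rho/(\rho-e)$ and $1$.

For $i\ge2$ put
$$j(i)=\lfloor i/2\rfloor,\qquad r_i=\eta\lambda^{-i/2},\qquad e_i=\lambda^{j(i)}r_i\in\{\eta,\eta\lambda^{-1/2}\}.$$
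Let $a_i=0$ for even $i$ and $a_i=a$ for odd $i$. Define
$$\kappa_i(z)=z-B^{j(i)}\chi_{e_i}\big(T^{j(i)}(z+a_i)\big),\qquad K_N=\kappa_2\circ\cdots\circ\kappa_N .$$
The map $\kappa_i$ moves points parallel to $V$, by at most $r_i$. It fixes $z$ unless $T^{j(i)}(z+a_i)\in D(\rho)$.

**Regularity.** Lift these maps to $\mathbb R^d$. The spectral radius formula gives $\lambda^{-j}\|A^j\|\le C\beta^j$. For $i\le N$, the map $\kappa_i$ therefore turns a difference $v+s$ into a difference $v'+s$ with
$$|v'|\le\beta|v|+C\beta^N|s|.$$
It follows that $K_N$ has Lipschitz constant at most $CN\beta^{2N}$, and that
$$|K_{N'}-K_N|\le CN\beta^{2N}\lambda^{-N/2}\qquad(N'>N).$$
For small $\eta$, the maps $K_N$ converge uniformly to a map $K$. Comparing $K$ with $K_N$ at distances of order $\lambda^{-N/2}$ shows that $K$ has every Hölder exponent below $1-4\log\beta/\log\lambda$. This number tends to one as $\eta\to0$.

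**The bump.** Let $f$ be Lipschitz, equal to $1$ on $D(\tau\eta)$ and to $0$ outside $D(2\tau\eta)$. Put $\psi=f\circ K$ and $H=D(3\tau\eta)$.

Suppose that $z$ or $K_N(z)$ lies in $D(\eta)$. Then all intermediate points in the composition lie in $D(\rho)$. By (7), the maps with $i\le2\ell$ do not move them, so $K_N$ moves $z$ by at most $\tau\eta$. Consequently $\psi(z_0)=1$, and $\psi$ vanishes outside $H$.

**Lemma 3** *If $j\ge1$ and either $T^jw\in H$ or $T^j(w+a)\in H$, then $\psi(w+B^ja)=\psi(w)$.*

**Proof:** We first show that, for $N\ge i$,
$$T^{j(i)}(w+a_i)\in D(\eta)\ \Longrightarrow\ \kappa_{i+1}\circ\cdots\circ\kappa_N\text{ moves }w\text{ by at most }(\lambda^{-1/2}+\tau)r_i.\tag{8}$$
Put $w_N=w$ and $w_{l-1}=\kappa_l(w_l)$. Call $l\in\{i,\ldots,N\}$ *active* if $T^{j(l)}(w_l+a_l)\in D(\rho)$. Only active indices contribute to the motion.

For $l<l'$, the points $w_l$ and $w_{l'}$ differ by a vector of $V$ of length at most $\lambda^{-j(l)}\rho/2$. In particular, $i$ is active. If $l<l'$ are active and have the same parity, then $T^{j(l)}(w_{l'}+a_l)$ lies in $D(2\rho)$, and its image under $T^{(l'-l)/2}$ lies in $D(\rho)$. By (7), $l'-l>2\ell$. Hence at most one of $i+1,\ldots,i+2\ell$ is active. The total motion is at most $r_{i+1}+\tau r_i$, which proves (8).

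Now choose $i$ with $j(i)=j$ and $T^j(w+a_i)=z_0+v_0+s_0\in H$. Since $10\tau<1$, (8) applies to both $w$ and $w+B^ja$. The image of either point under $\kappa_{i+1}\circ\cdots\circ\kappa_N$ has the form $w+y$, where $y\in V$ and, by (6),
$$|v_0+A^jy|\le10\tau\eta+(\lambda^{-1/2}+\tau)e_i\le e_i .$$
Therefore $\kappa_i(w+y)=w-B^jv_0$ for both points. They have the same image under $K_N$ for all $N\ge i$, and the lemma follows. ∎

**The readout.** Put $\varphi(z)=\psi(z)-\psi(z-a)$. The set $H$ is disjoint from $H+a$ and from $H-a$. Thus $\varphi$ is nonconstant, vanishes outside $H\cup(H+a)$, and satisfies $\varphi(z+a)=-\varphi(z)$ for $z\in H$.

Fix $t\ge0$. Translation by $B^ta$ preserves Lebesgue measure and maps $T^{-t}H$ onto $T^{-t}(H+a)$. For $z\in T^{-t}H$ it reverses the sign of $X_t$. For $1\le j\le t$ it moves $w=T^{t-j}z$ to $w+B^ja$. By Lemma 3, applied to $w$ and to $w-a$, this leaves $X_{t-j}$ unchanged. Hence $E(X_t\mid X_0,\ldots,X_{t-1})=0$, and Theorem 5 follows from Lemma 1. ∎

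## 4 Proofs of the Bounds

### 4.1 Counting on the Circle

**Proof of Theorem 1:** The range of $\varphi$ is an interval of length $\Delta>0$, and it is the support of the law of $X_0$. Hence there is a $c_0>0$ such that $EQ(X_0)^2\ge c_0$ for all monic polynomials $Q$ of degree $n-1$. Choose $\epsilon>0$ with $\epsilon^2\Delta^{2n-4}<c_0$.

For $y\in\mathbb R^t$, let
$$\Gamma(y)=\{X_t(z):(X_0(z),\ldots,X_{t-1}(z))=y\}.$$
We claim that every nonempty $\Gamma(y)$ contains $n$ points at mutual distance at least $\epsilon$.

For almost every history $y$, the conditional law of $X_t$ is supported on $\Gamma(y)$ and satisfies (1). If the claim failed at such a $y$, all of $\Gamma(y)$ would lie within $\epsilon$ of $n-1$ of its points, repetitions allowed. The monic polynomial $Q$ with these roots would satisfy $Q^2<c_0$ on $\Gamma(y)$. This contradicts (1), because $\deg Q^2=2n-2\le p$.

By compactness of $M$, the set of $y$ for which $\Gamma(y)$ contains $n$ such points is closed. It has full measure and $\mu$ has full support, so it contains every attainable history. The claim follows.

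Choose $\eta>0$ with $\omega(\eta)<\epsilon$, and put $\delta=\eta\Lambda^{-r}$. Select at least $\Delta/(2\omega(\delta))$ values of $X_0$, spaced $2\omega(\delta)$ apart. For each of them, apply the claim at times $1,\ldots,r$. This gives $n^r$ seeds with that initial value, any two of which have outputs differing by at least $\epsilon$ at some time $t\le r$.

All these seeds are more than $\delta$ apart. Indeed, if two seeds are within $\delta$, their initial outputs differ by at most $\omega(\delta)$, and their outputs up to time $r$ differ by at most $\omega(\eta)$. A circle contains at most $C/\delta$ such points, so
$$\omega(\delta)\ \ge\ c\,\delta n^r\ \ge\ c\,\delta^{\,1-\log n/\log\Lambda}.$$
Monotonicity of $\omega$ extends the bound to all small arguments. If $\Lambda\le n$, it contradicts continuity. ∎

### 4.2 Large Fibers and Successful Guesses

In higher dimensions, counting outputs is not enough, since the readout may ignore some directions. We show instead that any ignored directions produce large sets of seeds with identical output.

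Here $\dim$ denotes topological dimension. We use two classical facts, due respectively to Hurewicz, Menger and Tumarkin, and to Szpilrajn [7, Chapters VI and VII].

**Theorem A** *Let $K$ be a compact metric space of finite dimension $r\ge1$.*

*(i) $K$ contains a compact connected $r$-dimensional set that cannot be disconnected by removing a closed subset of dimension at most $r-2$.*

*(ii) $K$ has positive $r$-dimensional Hausdorff measure.*

In the next lemma, $\mathbb R^0$ is a point of measure one.

**Lemma 4** *Let $K\subset M$ be compact with $\dim K\ge r\ge0$. There exist $k\in\{0,\ldots,r\}$, indices $j_1,\ldots,j_k$, and a set $Y\subset\mathbb R^k$ of positive outer Lebesgue measure with the following property. For each $y\in Y$ there is a nonempty compact set $K_y\subset K$, with $\dim K_y\ge r-k$, on which every $X_j$ is constant and $(X_{j_1},\ldots,X_{j_k})=y$.*

**Proof:** We use induction on $r$. For $r=0$, take $k=0$ and a single point of $K$.

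For $r\ge1$, let $K'$ be the subset given by Theorem A(i). If all the $X_j$ are constant on $K'$, take $k=0$. Otherwise some $X_j(K')$ is a nondegenerate interval. For each interior point $v$ of that interval, removing $K'\cap\{X_j=v\}$ disconnects $K'$. This level set therefore has dimension at least $r-1$.

The induction hypothesis gives a tuple of indices and a set $Y_v$ for each such level set. There are only countably many tuples, so one of them occurs for all $v$ in a set of positive outer measure. Prepend $j$ to that tuple, and let $Y$ consist of the corresponding pairs $(v,y)$ with $y\in Y_v$. By Fubini's theorem, $Y$ is not a null set. ∎

**Lemma 5** *For every readout there are $J\ge1$ and $c>0$ with the following property. For each small $\delta>0$ there are Borel functions $G_0,G_1,\ldots$ of $(X_0,\ldots,X_{J-1})$, with values in $\varphi(M)$, such that*
$$\mu\big\{|X_j-G_j|\le\omega(\Lambda^j\delta)\text{ for all }j\ge0\big\}\ \ge\ c\Big(\frac{\delta}{\omega(\delta)}\Big)^d .$$

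**Proof:** Apply Lemma 4 with $K=M$ and $r=d$. Write $\Psi=(X_{j_1},\ldots,X_{j_k})$, and let $J$ exceed these indices.

By Theorem A(ii), each $K_y$ has positive $(d-k)$-dimensional Hausdorff content; when $k=d$ we need only that it is nonempty. After shrinking $Y$ to a subset of positive outer measure, we may assume that these contents are bounded below. A maximal $2\delta$-separated subset of $K_y$ then has at least $c\delta^{k-d}$ points. Balls of radius $\delta$ have measure at least $c\delta^d$. Hence the $\delta$-neighborhood $O_y$ of $K_y$ satisfies
$$\mu(O_y)\ge c\delta^k .$$

Put $\zeta=\omega(\Lambda^J\delta)$, so that $\zeta\le C\omega(\delta)$. Let $Y'$ be a maximal $3\zeta$-separated subset of $Y$ in the supremum norm. It is finite and has at least $c\zeta^{-k}$ points. For $y\in Y'$ and $z\in O_y$ we have $|\Psi(z)-y|_\infty\le\zeta$. Thus $y$ is the unique point of $Y'$ nearest to $\Psi(z)$, and these neighborhoods are disjoint.

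Given $\Psi$, select a nearest $y\in Y'$, breaking ties in a fixed order. Let $G_j$ be the constant value of $X_j$ on $K_y$. The required inequalities hold on $\bigcup_{y\in Y'}O_y$, which has measure at least $c(\delta/\omega(\delta))^k$. Since $k\le d$ and $\delta/\omega(\delta)$ is bounded, the lemma follows. ∎

### 4.3 Guessing a Memoryless Output

Fix $\epsilon>0$ and choose $\eta>0$ with $\omega(\eta)\le\epsilon$. Apply Lemma 5 with $\delta_N=\eta\Lambda^{-J-N}$, and let
$$\Omega_N=\{|X_j-G_j|\le\epsilon\ \text{ for }J\le j<J+N\}.$$
For large $N$,
$$\mu(\Omega_N)\ge c\,\big(\delta_N/\omega(\delta_N)\big)^d.\tag{9}$$
If $\varphi$ is $\alpha$-Hölder, this gives
$$\mu(\Omega_N)\ge c\,\Lambda^{-d(1-\alpha)N}.\tag{10}$$
The constants may depend on $\epsilon$ but not on $N$. It remains to bound $\mu(\Omega_N)$ from above. All sums and products below are over $J\le j<J+N$.

**Proof of Theorem 3(a):** Let $\theta_\epsilon$ be the supremum of the masses of closed intervals of length $2\epsilon$ under the laws used to define $\theta$. Those laws form a weakly compact set, so $\theta_\epsilon\to\theta$ as $\epsilon\to0$.

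For $j\ge J$, the guess $G_j$ is determined by $X_0,\ldots,X_{j-1}$. By (1), the conditional probability that $|X_j-G_j|\le\epsilon$ is at most $\theta_\epsilon$. Hence $\mu(\Omega_N)\le\theta_\epsilon^N$. Compare this with (10), let $N\to\infty$, and then let $\epsilon\to0$. ∎

For the remaining results, suppose that $\varphi$ is memoryless, $|\varphi|\le1$, $EX_0=0$ and $EX_0^2=\sigma^2$. By (1), the positive variable $\prod(1+G_jX_j/2)$ has mean one. The function $\log(1+y)$ is $2$-Lipschitz on $[-1/2,1/2]$ and is at least $4y/5$ on $[0,1/2]$. On $\Omega_N$, therefore,
$$\log(1+G_jX_j/2)\ \ge\ \log(1+X_j^2/2)-\epsilon\ \ge\ \tfrac25X_j^2-\epsilon .$$
Markov's inequality now gives
$$\mu(\Omega_N)\ \le\ e^{-(\sigma^2/5-\epsilon)N}+\mu\Big\{\sum X_j^2\le\sigma^2N/2\Big\}.\tag{11}$$

**Proof of Theorem 3(b):** We have $2^{-y}\le1-y/2$ on $[0,1]$. Since $\varphi^2$ is memoryless, conditioning successively on the earlier squares gives
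$$E\prod2^{-X_j^2}\le e^{-\sigma^2N/2}.$$
The last term of (11) is thus at most $e^{-(1-\log2)\sigma^2N/2}$, which is at most $e^{-\sigma^2N/7}$. With $\epsilon=\sigma^2/20$ we obtain $\mu(\Omega_N)\le2e^{-\sigma^2N/7}$. Comparison with (10) completes the proof. ∎

**Proof of Theorem 4:** After an affine change of the readout, (11) applies. Here $\sigma^2>0$, because $\varphi$ is nonconstant and $\mu$ has full support. Take $\epsilon=\sigma^2/20$. By stationarity and exponential large deviations for $\varphi^2$, there is a $\gamma>0$ such that $\mu(\Omega_N)\le Ce^{-\gamma N}$. Then (9) yields
$$\omega(\delta_N)\ \ge\ c\,\delta_Ne^{\gamma N/d}\ \ge\ c\,\delta_N^{\,1-\gamma/(d\log\Lambda)} .$$
Monotonicity of $\omega$ extends this to all small arguments. ∎
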